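# The Information Cost of Accelerating Knowledge Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

How much faster can data or human guidance make a discovery loop, and for how long? We study this question in the NOVA framework of Avestimehr, Duffy and Médard. Priors and retraining rules are arbitrary, verification is sound, and cost is counted in verifier queries. Given an autonomous cost curve, measured as expected cost per success, and a target curve for the expected cost of a guided loop, we determine exactly the least Shannon information, over all domains, that turns the first into the second. The extremal domain is independent sampling.

The characterization yields a conservation law: a sustained speed-up \(\rho>1\) consumes at least \((1-\rho^{-1/2})^2\) bits per doubling of compute. If autonomous cost is at least \(cD^\alpha\), with \(\alpha>1\), then \(b\) bits can keep guided cost below \(cD^\alpha/\rho\) only while the archive grows by a factor of order
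\[
2^{\,b/[\alpha(1-\rho^{-1/2})^2]}.
\]
The exponent is optimal even for an accept/reject verifier. The NOVA authors asked whether \(b\) bits of initial data limit discovery to about \(2^b\) artifacts. Read literally, the answer is no. Read as a bound on archive growth under a sustained speed-up, it holds if and only if \(\alpha^{-1/2}+\rho^{-1/2}\le1\). We also identify the critical rate of human guidance and show how costly verification prolongs the value of data.

## 1 Introduction

What does an AI system gain from being told something that it could eventually find out for itself? A loop that generates candidates, verifies them, and retrains on the results has two sources of knowledge. One is external: initial data and advice from experts. The other is the verifier. External information gives the loop a lead, but a competitor without it can consult the same verifier and catch up.

The NOVA framework [3] shows that anchored retraining on a Zipf base distribution needs \(\Theta(D^\alpha)\) candidates for \(D\) discoveries. It also decomposes the one-step benefit of human guidance. It does not relate either quantity to the amount of information supplied. Its final open problem asks whether the discoverable set satisfies \(|\mathcal K^*|\lesssim 2^{I(\mathcal D_0;\mathcal K)}\), where \(\mathcal D_0\) is the initial data and \(\mathcal K\) is the set of valid artifacts.

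For one search target, the classical principle is that \(b\) bits buy a speed-up of at most about \(2^b\). Applied to each target separately, this principle would allow a few bits to accelerate discovery forever. We show that they cannot. Maintaining a lead uses information up, and we compute the least rate at which it does so.

### 1.1 Overview and Contributions

We compare one guided loop with all autonomous loops, at many archive sizes simultaneously. Except in Section 5.2, verification is sound and each query has unit cost.

**The exact information–cost region.** Let \(W\) list the least autonomous costs per success at finitely many milestones, and let \(R\) list target expected costs. We give a formula \(J(W,R)\) such that every guided loop meeting the targets receives at least \(J(W,R)\) nats. For every nondecreasing \(W\ge1\) and every \(R>1\), initial data approach this bound in an independent-sampling domain, where one reply may certify several artifacts (Theorem 1). The converse comes from an explicit autonomous loop, which also has a guarantee within the realized domain (Theorem 2).

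**A conservation law.** If \(\rho(x)\) is the speed-up at autonomous cost \(x\) and \(I\) is the information received, then
\[
\int\bigl(1-\rho(x)^{-1/2}\bigr)_+^2\,\frac{dx}{x}\le I
\]
(Theorem 3). All scales of compute draw on one information budget.

**Sharp information limits for power laws.** When autonomous cost is \(D^\alpha\), a sustained \(\rho\)-fold speed-up needs \(\alpha(1-\rho^{-1/2})^2\) bits per doubling of the archive. Any improvement of the exponent needs \(\alpha\) bits per doubling. Both rates are optimal for accept/reject verifiers (Section 4). This determines when the proposed \(2^b\) bound holds for accelerated discovery.

**Guidance and verification.** In the same setting, guidance at \(\beta<\alpha\) bits per doubling sustains a speed-up of at most \((1-\sqrt{\beta/\alpha})^{-2}\), and this is sharp (Corollary 7). If auditing the output of budget \(n\) costs \(\tau(n)\), then \(b\) bits keep a fixed advantage in success probability for \(O(b)\) iterations of a constant multiple of \(\tau\). This order is attained (Theorem 8).

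### 1.2 Related Work

**Information and search.** Levin's universal search [10] simulates a program of length \(b\) with overhead of order \(2^b\). Arıkan [2] bounds guessing effort with side information. Achille and Soatto [1] identify the logarithm of a universal solver's speed-up on a task with algorithmic mutual information. Recent work prices structural knowledge [14], side information for a verified task [17], and guidance toward a research idea [16] in bits. These results concern the effort needed for a given target. For a constant speed-up, a single-target bound demands only a constant amount of information, whereas ours grows without limit with the horizon. To our knowledge, the joint constraint on a whole cost curve is new.

**Transient advantages.** Hutter [9] replaces Levin's factor by an absolute constant for programs with provable correctness and time bounds. Sutton [15] argues informally that built-in knowledge is eventually overtaken by search and learning. Our results quantify that thesis for verified discovery, with no provability assumption.

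**Restarts.** Restarting a randomized search is classical [11, 6]. Our Lemma 9 is a discrete, multi-milestone form of the relation between Poisson restart and the Laplace transform; see Reuveni [13, Eq. (7)]. We make the restart rate depend on progress. The resulting identity is monotone in every milestone cost and is dual to an information minimization problem.

**Borrowed tools.** We use directed information [12], the Donsker–Varadhan inequality [4], selection by likelihood ratios as in minimal random coding [8], and exponential weights [7].

## 2 Problem Formalization: Guided and Autonomous Discovery

Logarithms are natural unless bits are mentioned. Candidates, replies and messages take values in countable sets.

A *domain* consists of a random environment \(\Omega\) and a verifier. On a candidate \(x\in\mathcal X\), the verifier draws a reply from a law depending only on \((x,\Omega)\). By a fixed, known rule, the candidate and the reply *certify* a finite set of artifacts. Verification is sound, meaning that certified artifacts are genuine. False negatives and detailed feedback are allowed.

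The basic case is an **accept/reject domain**. Here \(\Omega=\mathcal K\) is a random subset of \(\mathcal X\), the reply is \(\mathbf 1\{x\in\mathcal K\}\), and an accepted candidate certifies only itself.

**The guided loop.** The archive starts empty. Let \(\mathcal H_{t-1}\) be the history before step \(t\). Each step costs one unit and has four parts.

1. **Guide:** A message \(Y_t\) is drawn from an arbitrary law depending on \((\Omega,\mathcal H_{t-1})\).
2. **Generate:** A candidate is drawn from \(Q_t(\cdot\mid\mathcal H_{t-1},Y_t)\).
3. **Verify:** The verifier replies.
4. **Accumulate and retrain:** Certified artifacts enter the archive. The next generator may depend on the whole history.

This includes batches, during which the generator stays fixed. A loop is *autonomous* if it receives no messages. Both kinds of loop may depend on the law of \(\Omega\), so knowledge shared by both, such as a common pretrained model, is not charged.

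**Key quantities.** Let \(T(D)\) be the first time the archive contains at least \(D\) distinct artifacts. The guided cost is \(R(D)=\mathbb E\,T(D)\). The information received is
\[
I(D)=\mathbb E\sum_{t=1}^{T(D)}
D_{\rm KL}\!\left(P_{Y_t\mid\Omega,\mathcal H_{t-1}}\,\middle\|\,P_{Y_t\mid\mathcal H_{t-1}}\right).
\]
If the only message is initial data \(Y\), this equals \(I(Y;\Omega)\).

Autonomous difficulty is measured by the *work factor*
\[
W^*(D)=\inf\frac{\mathbb E\,\sigma}{\Pr[T(D)\le\sigma]}.
\]
The infimum is over autonomous loops and randomized stopping times \(\sigma\) with positive success probability.

**Interpretation.** The work factor is the least expected cost per success when giving up is allowed. Plain expected cost would be unsuitable. Suppose that, with probability \(\varepsilon\), an otherwise easy domain is hidden behind one of \(\varepsilon^{-2}\) passwords. As \(\varepsilon\to0\), expected autonomous cost diverges, while the information that removes the obstacle tends to zero. The work factor discounts such rare events. Theorem 2 gives a parallel result when difficulty is measured by quantiles.

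## 3 Information, Restarts, and Conservation

Fix milestones \(1\le D_1<\dots<D_m\), and write \(T_j=T(D_j)\) and \(I=I(D_m)\). For \(g_1\ge\dots\ge g_m\ge g_{m+1}=0\), define
\[
\lambda_j=\log\frac{1+g_j}{1+g_{j+1}},
\qquad
\Phi_g(W)=\sum_{j=1}^m\log\frac{1+g_jW_j}{1+g_{j+1}W_j}
=\sum_{j=1}^m\log\frac{1+g_jW_j}{1+g_jW_{j-1}},
\tag{1}
\]
where \(W_0=0\). The \(j\)-th term of the first sum is a nondecreasing concave function of \(W_j\ge0\) that vanishes at zero. Set
\[
J(W,R)=\sup_g\Bigl\{\Phi_g(W)-\sum_{j=1}^m\lambda_jR_j\Bigr\}.
\]
All entries of \(W\) and \(R\) are finite.

### 3.1 The Exact Information–Cost Region

**Theorem 1 (Information–Cost Region).**

**(i) Converse.** In any domain with \(W^*(D_j)\ge W_j\ge0\) for all \(j\), every guided loop with \(R(D_j)\le R_j\) for all \(j\) satisfies
\[
I\ge J(W,R).
\]

**(ii) Achievability.** Let \(1\le W_1\le\dots\le W_m\). There is a domain with \(W^*(D_j)=W_j\) for all \(j\) and the following property. For all \(R_1,\dots,R_m>1\) and \(\varepsilon>0\), some loop guided only by initial data \(Y\) satisfies
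\[
R(D_j)\le R_j+\varepsilon\quad\text{for all }j,
\qquad
I(Y;\Omega)\le J(W,R)+\varepsilon.
\]

Appendix A proves the converse and Appendix B proves achievability. Appendix B also shows that computing \(J\) is a concave maximization in \(\lambda\).

**Remark 1 (The extremal domain).** In part (ii), candidates have independent qualities, and each reaches milestone \(j\) outright with probability \(1/W_j\). One might expect information to have more leverage when discoveries build on one another, or when a guide reacts to the loop's progress. The theorem shows that, for given work factors, neither feature increases the best possible leverage.

**Remark 2 (One target).** For \(m=1\) and \(\rho=W_1/R_1>1\), the choice \(g_1=(\rho-1)/W_1\) gives \(I\ge\log\rho-1+1/\rho\). This is the familiar exponential limit on speed-up.

### 3.2 Replacing Guidance by Restarts

The *imitation* of a guided loop draws each message itself from \(P_{Y_t\mid\mathcal H_{t-1}}\). It is autonomous. On histories that the guided loop never produces, its behavior is arbitrary.

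Fix \(g\) with \(g_m>0\). An *attempt* runs the imitation from an empty history and an empty archive. While its next milestone is \(D_j\), it aborts before each query with probability \(g_j/(1+g_j)\). The *restart loop* makes successive attempts and keeps everything they certify. Useful invented advice survives more often than useless advice, because it moves an attempt quickly to milestones with lower abort rates.

**Theorem 2 (Restart Guarantee).** Suppose the guided loop has \(R(D_j)\le R_j\) for all \(j\) and \(I<\infty\). Let \(A_j(\omega)\) be the restart loop's expected cost to reach \(D_j\), given \(\Omega=\omega\). Then
\[
\mathbb E\,\Phi_g\bigl(A(\Omega)\bigr)\le I+\sum_j\lambda_jR_j.
\]
Consequently, if every autonomous loop has \(\Pr[T_j<W_j]\le\delta<1\) for each \(j\), then
\[
I\ge(1-\delta)\,J\!\left(W,\frac{R}{1-\delta}\right).
\]

The proof appears in Appendix A. This statement does not involve work factors: the restart loop stays in one realized environment and never gives up on it.

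### 3.3 A Conservation Law for Speed-Up

Let \(0\le W_1\le\dots\le W_m\) and \(R_j\ge1\). For \(x\in(W_{j-1},W_j]\), define the speed-up at autonomous cost \(x\) by \(\rho(x)=x/R_j\). Write
\[
\phi(\rho)=\bigl(1-\rho^{-1/2}\bigr)_+^2.
\]

**Theorem 3 (Conservation of Speed-Up).** For all such \(W\) and \(R\),
\[
\int_0^{W_m}\phi(\rho(x))\,\frac{dx}{x}\le J(W,R).
\]
Under the hypotheses of Theorem 1(i), the integral is therefore at most \(I\).

*Proof.* Put \(\theta(x)=(\sqrt{\rho(x)}-1)_+\) on \((0,W_m]\) and \(\theta=0\) beyond. This function is bounded and vanishes on \((0,1]\). Define
\[
h(x)=\int_x^\infty\theta(y)\,\frac{dy}{y^2},
\qquad g_j=h(W_{j-1}).
\]
These weights are nonincreasing, and \(g_{m+1}=0\). Since \(\lambda_j\le g_j-g_{j+1}\),
\[
\sum_j\lambda_jR_j\le\int_0^{W_m}\frac{\theta(x)}{\rho(x)}\,\frac{dx}{x}.
\]
On \((W_{j-1},W_j]\) we have \(g_j\ge h(x)\). The second sum in (1) thus gives
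\[
\Phi_g(W)=\sum_j\int_{W_{j-1}}^{W_j}\frac{g_j\,dx}{1+g_jx}
\ge\int_0^\infty\frac{xh(x)}{1+xh(x)}\,\frac{dx}{x}.
\]
Now \(xh(x)\) is the mean of \(\theta(y)\) under the probability density \(xy^{-2}\mathbf 1\{y>x\}\). Jensen's inequality for \(z\mapsto z/(1+z)\), followed by Tonelli's theorem, yields
\[
\Phi_g(W)\ge\int_0^\infty\!\!\int_x^\infty\frac{\theta(y)}{1+\theta(y)}\,\frac{dy}{y^2}\,dx
=\int_0^{W_m}\frac{\theta(y)}{1+\theta(y)}\,\frac{dy}{y}.
\]
Subtract the two bounds and use \(\theta/(1+\theta)-\theta/\rho=\phi(\rho)\). ∎

## 4 Information Limits and Cost Scaling

We now suppose that the cost law \(D^\alpha\) is a property of the domain, so that no autonomous retraining rule avoids it.

### 4.1 The Information Needed to Beat a Power Law

**Theorem 4 (Information Rate of Acceleration).** Let \(c,\alpha>0\), and let \(1\le D_-\le D_+\) be integers. Suppose \(W^*(D)\ge cD^\alpha\) for \(D_-\le D\le D_+\).

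**(i)** If \(R(D)\le cD^\alpha/\rho\) throughout this range, then
\[
I(D_+)\ge\alpha\,\phi(\rho)\log\frac{D_+}{D_-}-\frac{\alpha^2}{4D_-}.
\]

**(ii)** If \(D_-=1\) and \(R(D)\le c'D^\gamma\) throughout the range, with \(\gamma<\alpha\), then
\[
I(D_+)\ge\alpha\log D_+-C,
\]
where \(C\) depends only on \(c,c',\alpha,\gamma\).

*Proof.* Apply Theorem 3 with every integer of the range as a milestone. For \(D>D_-\), the interval \((c(D-1)^\alpha,cD^\alpha]\) has logarithmic length \(\delta_D=\alpha\log(D/(D-1))\).

In case (i), \(\rho(x)\ge\rho e^{-\delta_D}\) on this interval. The derivative of \(v\mapsto\phi(e^v)\) lies in \([0,1/4]\), so the interval contributes at least \(\phi(\rho)\delta_D-\delta_D^2/4\). The inequality \(\log^2(1+z)\le z^2/(1+z)\) gives \(\delta_D^2\le\alpha^2/(D(D-1))\). Summing over \(D\) proves (i).

In case (ii), \(\rho(x)\ge(c/c')2^{-\alpha}D^{\alpha-\gamma}\) on the interval. Use \(\phi(\rho)\ge1-2\rho^{-1/2}\) and the convergence of \(\sum_{D\ge2}\delta_DD^{-(\alpha-\gamma)/2}\). ∎

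Part (ii) is sharp up to its additive constant. Let \(U\) be uniform on \(\lceil2D_+^\alpha\rceil\) values and let \(\mathcal K=\{U\}\times\mathbb N\). Lemma 11 gives \(W^*(D)\ge D_+^\alpha\) for every \(D\), while revealing \(U\) gives \(R(D)=D\).

The rate in part (i) is also optimal, even when replies are single bits and every accepted candidate counts as one discovery.

**Theorem 5 (Sharpness for Accept/Reject Verification).** For all \(\alpha>1\), \(\rho>1\) and \(\varepsilon>0\), there are an accept/reject domain, a guided loop, and an integer \(D_-\) such that, for every \(D\ge D_-\),
\[
D^\alpha\le W^*(D)\le(1+\varepsilon)D^\alpha,
\qquad
R(D)\le\frac{D^\alpha}{\rho},
\qquad
I(D)\le\bigl(\alpha\phi(\rho)+\varepsilon\bigr)\log D.
\]
For each \(D_+\ge D_-\), the same costs up to \(D_+\) are attained from initial data alone, with \(I(Y;\mathcal K)\le(\alpha\phi(\rho)+\varepsilon)\log D_+\).

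The construction is in Appendix C.

**Remark 3 (Origin of the square root).** In the extremal process, waits alternate with jumps in the logarithm of the cost level. The best data shorten each wait by a factor \(\sqrt\rho\) and lengthen each jump by the same factor. One such pair costs \(\sqrt\rho+1/\sqrt\rho-2\) nats and covers a mean logarithmic distance \(\sqrt\rho\). The ratio of these two numbers is \(\phi(\rho)\).

### 4.2 The Exponential Information Bound

The question in [3] leaves "discoverable" informal. If it includes everything a loop can eventually verify, no bound in terms of the data is possible. When each candidate in \(\mathbb N\) is valid independently with probability \(1/2\), a loop with no data makes infinitely many discoveries at expected cost two each.

We therefore count discoveries that the data accelerate. Fix \(\alpha>1\) and \(\rho>1\). Say that initial data *sustain speed-up \(\rho\) on \([D_-,D_+]\)* if, for some \(c>0\), both \(W^*(D)\ge cD^\alpha\) and \(R(D)\le cD^\alpha/\rho\) hold throughout that range.

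**Corollary 6 (Threshold for the \(2^b\) Bound).** Let \(b=I(Y;\mathcal K)/\log2\). The following are equivalent.

1. There is a constant \(C=C(\alpha,\rho)\) such that, in every accept/reject domain, data sustaining speed-up \(\rho\) on \([D_-,D_+]\) satisfy \(D_+/D_-\le C\,2^b\).
2. \(\alpha^{-1/2}+\rho^{-1/2}\le1\).

*Proof.* The second condition says that \(\alpha\phi(\rho)\ge1\). Theorem 4(i) then gives the first with \(C=e^{\alpha^2/4}\). If \(\alpha\phi(\rho)<1\), apply Theorem 5 with \(\alpha\phi(\rho)+\varepsilon<1\) and let \(D_+\to\infty\). ∎

For example, take \(\alpha=2\). A fourfold speed-up needs half a bit per doubling of the archive, and a hundredfold speed-up needs \(1.62\) bits. The \(2^b\) bound holds exactly when \(\rho\ge6+4\sqrt2\approx11.66\).

## 5 Human Guidance and Costly Verification

### 5.1 The Critical Rate of Guidance

The amplification factor of [3] compares guided and unguided progress in one iteration. The next result bounds the amplification that can be sustained against the best autonomous loops.

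**Corollary 7 (Sustainable Amplification).** Let \(\alpha>1\) and \(0\le\beta<\alpha\). Suppose \(W^*(D)\ge cD^\alpha\) for all large \(D\), and \(I(D)\le(\beta+o(1))\log D\). Then
\[
\limsup_{D\to\infty}\frac{R(D)}{cD^\alpha}\ge\Bigl(1-\sqrt{\beta/\alpha}\Bigr)^2.
\]
The right-hand side cannot be increased, even among accept/reject domains.

*Proof.* If the left-hand side is below \(1/\rho\) for some \(\rho>1\), Theorem 4(i) gives \(\alpha\phi(\rho)\le\beta\). This means \(1/\rho\ge(1-\sqrt{\beta/\alpha})^2\), which proves the bound. For \(\beta>0\), Theorem 5 realizes every \(\rho>1\) with \(\alpha\phi(\rho)<\beta\). For \(\beta=0\), use the autonomous loop in Step 4 of its proof. ∎

**Remark 4 (Finite and continuing guidance).** Any finite amount of data has \(\beta=0\), so it cannot permanently improve even the leading constant \(c\). As \(\beta\) approaches \(\alpha\), the sustainable speed-up diverges. Below that critical rate, no guide can improve the exponent, even one who knows the entire domain.

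### 5.2 Verification Cost and the Lifetime of Data

The restart loop relies on observing its own progress. We now make that observation expensive.

For each budget \(n\), suppose there is a task, such as listing a prescribed number of true hypotheses. Whether an output is correct depends on the output and on \(\Omega\). An audit reveals this at cost at most \(\tau(n)\), where \(\tau(n)\ge n\). Let \(p_Y(n)\) be the success probability of a procedure that uses initial data \(Y\) and costs at most \(n\). Let \(p_0(n)\) be the supremum of the success probabilities of autonomous procedures with expected cost at most \(2n\), audits included.

**Theorem 8 (Lifetime of Data under Costly Audits).**

**(i)** If \(n_{j+1}\ge200\,\tau(n_j)\) for all \(j\), then
\[
\sum_j\bigl(p_Y(n_j)-p_0(n_j)\bigr)_+^2\le\tfrac12 I(Y;\Omega).
\]

**(ii)** Let \(\tau\) be nondecreasing with \(\tau(n)\ge8n\), and put \(n_{j+1}=\tau(n_j)/4\). For every \(n_1\ge1\) and integer \(b\ge1\), there are tasks and \(b\) bits of data such that \(p_Y(n)-p_0(n)\ge1/4\) for all \(n\in[n_1,n_{b+1})\).

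The proof appears in Appendix D.

**Remark 5 (A verification hierarchy).** Consider the longest range of budgets, from a large fixed starting budget, over which \(b\) bits can keep an advantage of \(1/4\). It is exponential in \(b\) for \(\tau(n)=8n\), doubly exponential for \(\tau(n)=n^2\), and a tower of height \(\Theta(b)\) for \(\tau(n)=2^n\). This gives one answer to the question in [3] about how verification difficulty limits autonomous discovery.

## 6 Conclusions, Limitations, Broader Impacts, and Future Directions

Under sound verification, acceleration at different scales is paid for from one information budget. We determined the resulting region exactly, identified independent sampling as its extremal case, and obtained the optimal information rates for power-law costs.

**Limitations.** The lower bounds hold in every domain, but equality is shown in constructed ones. A natural domain may need far more information. Theorem 1(ii) uses replies that certify several artifacts; for accept/reject verifiers we prove sharpness of the power-law rates, not of the whole finite region. We count queries and do not charge for retraining or for sampling imitation messages. The numerical bounds are informative for hints and design choices added to a shared model, and much less so for an entire pretraining corpus. Undetectable false positives lie outside the model.

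**Broader impacts.** A benefit from expert input measured at one budget need not persist at larger budgets. The results suggest that such input can retain its value longest in fields where claims are expensive to check.

**Open problems.** **(1) Natural domains:** How close do theorem proving and program search come to the extremal rate? **(2) Audits:** What is the exact information–cost region when verification is costly or delayed? **(3) Computation:** What replaces Shannon information when imitation messages must be sampled efficiently?

## References

[1] A. Achille and S. Soatto. AI agents as universal task solvers: It's all about time. arXiv:2510.12066, 2025.

[2] E. Arıkan. An inequality on guessing and its application to sequential decoding. *IEEE Transactions on Information Theory*, 42, 1996.

[3] S. Avestimehr, K. Duffy, and M. Médard. NOVA: Fundamental limits of knowledge discovery through AI. arXiv:2605.15219, 2026. Open problems are cited from the version with this title.

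[4] M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Communications on Pure and Applied Mathematics*, 28, 1975.

[5] P. Erdős, W. Feller, and H. Pollard. A property of power series with positive coefficients. *Bulletin of the American Mathematical Society*, 55, 1949.

[6] M. R. Evans and S. N. Majumdar. Diffusion with stochastic resetting. *Physical Review Letters*, 106, 2011.

[7] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55, 1997.

[8] M. Havasi, R. Peharz, and J. M. Hernández-Lobato. Minimal random code learning: Getting bits back from compressed model parameters. *ICLR*, 2019.

[9] M. Hutter. The fastest and shortest algorithm for all well-defined problems. *International Journal of Foundations of Computer Science*, 13, 2002.

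[10] L. A. Levin. Universal sequential search problems. *Problems of Information Transmission*, 9, 1973.

[11] M. Luby, A. Sinclair, and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 47, 1993.

[12] J. L. Massey. Causality, feedback and directed information. *ISITA*, 1990.

[13] S. Reuveni. Optimal stochastic restart renders fluctuations in first passage times universal. *Physical Review Letters*, 116, 2016. arXiv:1512.01600.

[14] J. M. Silva. The program is still there, and searching for it obeys a conservation law. arXiv:2606.13799, 2026.

[15] R. Sutton. The bitter lesson. Essay, 2019.

[16] K. Wen, T. Ma, and P. Liang. Priced guidance: Can language models generate future research ideas? arXiv:2610.04976, 2026.

[17] H. Yueksel. Verification with transfer: Exact information frontiers and their price in calls. arXiv:2610.12211, 2026.

## Appendix A: Restart and Converse Proofs

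We use the Donsker–Varadhan inequality [4] in the following form. For probability laws \(P,P'\) and a measurable \(F\) with values in \([0,\infty]\),
\[
-\log\mathbb E_{P'}e^{-F}\le D_{\rm KL}(P\|P')+\mathbb E_PF.
\tag{2}
\]

**Lemma 9 (Restart Identity).** Fix any domain, any autonomous loop, and \(g_1\ge\dots\ge g_m>0\). Let \(T_j\) be the milestone times of the uninterrupted loop. Apply the abort rule of Section 3.2, and let \(\sigma\) be the number of queries made until the loop aborts or reaches \(D_m\). Put
\[
S_j=\Pr[T_j\le\sigma],\qquad G_j=\mathbb E\min\{\sigma,T_j\}.
\]
Then \(S_m=\mathbb E\exp(-\sum_j\lambda_jT_j)\), where the integrand is zero if \(T_m=\infty\). If \(S_m>0\), then
\[
-\log S_m=\Phi_g(G_1/S_1,\dots,G_m/S_m).
\]

*Proof.* Set \(T_0=G_0=0\) and \(S_0=1\). Given the uninterrupted run, the probability of surviving to \(T_m\) is
\[
\prod_j(1+g_j)^{-(T_j-T_{j-1})}=\exp\Bigl(-\sum_j\lambda_jT_j\Bigr).
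\]
This proves the first claim.

Let \(e_j\) be the expected number of abort decisions made while the next milestone is \(D_j\). It is finite because \(g_j>0\). Each decision produces an abort with probability \(g_j/(1+g_j)\) and a query otherwise. Therefore
\[
S_{j-1}-S_j=\frac{g_je_j}{1+g_j},
\qquad
G_j-G_{j-1}=\frac{e_j}{1+g_j}.
\]
It follows that \(S_j+g_jG_j=S_{j-1}+g_jG_{j-1}\), or
\[
\frac{S_{j-1}}{S_j}=\frac{1+g_jG_j/S_j}{1+g_jG_{j-1}/S_{j-1}}.
\]
Multiply over \(j\) and use (1). ∎

*Proof of Theorem 1(i).* We may assume \(I<\infty\). Let \(P\) and \(P'\) be the joint laws of \(\Omega\) and the history stopped at \(T_m\), under the guided loop and its imitation. They have the same prior, generator kernels and verifier kernels. Only their message kernels differ, so the chain rule gives \(D_{\rm KL}(P\|P')=I\).

Take \(g_m>0\) and apply Lemma 9 to the imitation. By (2),
\[
-\log S_m\le I+\sum_j\lambda_jR_j<\infty.
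\]
An attempt stopped at \(\min\{\sigma,T_j\}\) is admissible in the definition of the work factor. Hence \(G_j/S_j\ge W_j\). Since \(\Phi_g\) is nondecreasing in each coordinate,
\[
\Phi_g(W)\le I+\sum_j\lambda_jR_j.
\]
Continuity extends this to \(g_m=0\). Take the supremum over \(g\). ∎

*Proof of Theorem 2.* Condition the preceding laws on \(\Omega=\omega\), and call their divergence \(I_\omega\). Then \(\mathbb E I_\Omega=I\). For almost every \(\omega\), Lemma 9 and (2) give \(S_m(\omega)>0\) and
\[
\Phi_g\bigl((G_j(\omega)/S_j(\omega))_j\bigr)
\le I_\omega+\sum_j\lambda_j\,\mathbb E_P[T_j\mid\Omega=\omega].
\]
Given \(\omega\), attempts are independent and identically distributed. By Wald's identity, the expected cost until one attempt reaches \(D_j\) is \(G_j(\omega)/S_j(\omega)\). The pooled archive reaches \(D_j\) no later, so \(A_j(\omega)\le G_j(\omega)/S_j(\omega)\). Monotonicity and averaging prove the first claim.

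For the second, let \(a_j(\omega)\) be the conditional probability that the restart loop needs at least \(W_j\) queries to reach \(D_j\). Then \(A_j(\omega)\ge a_j(\omega)W_j\) and \(\mathbb E\,a_j(\Omega)\ge1-\delta\). Each term of the first sum in (1) is nondecreasing, concave and zero at zero. Hence
\[
\mathbb E\,\Phi_g(A(\Omega))\ge(1-\delta)\Phi_g(W).
\]
Rearrange and take the supremum over \(g\). ∎

## Appendix B: Achievability Proof

The following lemma turns a change of measure into data, using the selection device of [8].

**Lemma 10 (Selection).** Let \(Z_1,Z_2,\dots\) be independent with law \(P_0\), and let \(f\) be a bounded probability density relative to \(P_0\). Given \(Z_1,\dots,Z_M\), draw \(Y\in\{1,\dots,M\}\) with probabilities
\[
p_u=\frac{f(Z_u)}{\sum_{v\le M}f(Z_v)}
\]
if the denominator is at least \(M/2\), and with \(p_u=1/M\) otherwise. Let \(\mathrm U_M\) be the uniform law on \(\{1,\dots,M\}\). As \(M\to\infty\),
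\[
\mathbb E\,D_{\rm KL}(p\|\mathrm U_M)\to\mathbb E_{P_0}[f\log f],
\qquad
\mathbb E\,\psi(Z_Y)\to\mathbb E_{P_0}[f\psi]
\]
for every \(P_0\)-integrable \(\psi\).

*Proof.* By symmetry, the two left-hand sides equal \(\mathbb E[Mp_1\log(Mp_1)]\) and \(\mathbb E[Mp_1\psi(Z_1)]\). We have \(0\le Mp_1\le2\|f\|_\infty\), and \(Mp_1\to f(Z_1)\) almost surely by the strong law. Apply dominated convergence. ∎

*Proof of Theorem 1(ii).*

**The domain.** Candidates are pairs \((u,t)\in\mathbb N^2\). The environment assigns them independent qualities \(X_{u,t}\in\{0,\dots,m\}\), with \(\Pr[X_{u,t}\ge j]=1/W_j\) for \(j\ge1\). The verifier returns the quality. Quality \(j\ge1\) certifies artifacts \(1,\dots,D_j\), and quality zero certifies nothing.

Before milestone \(j\) is reached, a fresh candidate reaches it with conditional probability \(1/W_j\), and a repeated candidate cannot reach it. Thus every autonomous loop satisfies
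\[
\Pr[T_j\le\sigma]\le\frac{\mathbb E\min\{\sigma,T_j\}}{W_j},
\tag{3}
\]
with equality if it never repeats a candidate. Hence \(W^*(D_j)=W_j\).

**The Laplace transform.** Call \(Z_u=(X_{u,1},X_{u,2},\dots)\) a *tape*, and let \(P_0\) be its law. Let \(T_j(Z_u)\) be the first position of quality at least \(j\). Apply Lemma 9 to the loop that reads one tape in order. Equality in (3) gives \(G_j/S_j=W_j\), so
\[
-\log\mathbb E_{P_0}e^{-\langle\lambda,T\rangle}=\Phi_g(W).
\]
By continuity this also holds when \(g_m=0\). The map \(g\mapsto\lambda\) is a bijection onto \([0,\infty)^m\). Therefore \(J(W,R)=\sup_{\lambda\ge0}\Psi(\lambda)\) for the concave function
\[
\Psi(\lambda)=-\log\mathbb E_{P_0}e^{-\langle\lambda,T\rangle}-\langle\lambda,R\rangle.
\]

**The optimal tilt.** With probability \(1/W_m\), all \(T_j\) equal one. Hence
\[
\Psi(\lambda)\le\log W_m-\sum_j\lambda_j(R_j-1).
\]
Since every \(R_j>1\), the supremum is attained at some \(\lambda^*\). Put
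\[
f=\frac{e^{-\langle\lambda^*,T\rangle}}{\mathbb E_{P_0}e^{-\langle\lambda^*,T\rangle}},
\]
which is a bounded density. The \(T_j\) are geometric, so we may differentiate under the expectation:
\[
\partial_j\Psi(\lambda^*)=\mathbb E_{P_0}[fT_j]-R_j.
\]
Optimality gives \(\mathbb E_{P_0}[fT_j]\le R_j\), with equality whenever \(\lambda_j^*>0\). Consequently,
\[
\mathbb E_{P_0}[f\log f]=\Psi(\lambda^*)=J(W,R).
\]

**The data.** Select \(Y\) from the first \(M\) tapes by Lemma 10, and let the guided loop read tape \(Y\). Then \(R(D_j)=\mathbb E\,T_j(Z_Y)\) and \(I(Y;\Omega)\le\mathbb E\,D_{\rm KL}(p\|\mathrm U_M)\). Both required bounds hold for large \(M\). ∎

## Appendix C: Accept/Reject Construction

**Lemma 11 (Guessing).** A fixed list of distinct guesses for a random variable is tried until a guess is correct or the list ends. The success probability is at most \(\eta\) times the expected number of guesses. Here \(\eta=p\) for a geometric variable with parameter \(p\), and \(\eta=2/N\) for a uniform variable on \(N\) values.

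*Proof.* Let the list have length \(k\). In the geometric case, any \(r\) values have total probability at most \(1-(1-p)^r\). The expected number of guesses is therefore at least \(\sum_{r=0}^{k-1}(1-p)^r\). The success probability is at most \(p\) times this sum.

In the uniform case, we may discard guesses outside the support. The success probability is then \(k/N\), and the expected number of guesses is \(\sum_{r=0}^{k-1}(1-r/N)\ge k/2\). ∎

*Proof of Theorem 5.* Most artifacts will lie on shelves protected by passwords. A much smaller set of keys and clues will reproduce the waits and jumps of independent sampling.

**Step 1: Parameters.** Choose \(a>\sqrt\rho\) with \(\alpha\phi(a^2)<\alpha\phi(\rho)+\varepsilon\). Let \(P_0\) be the law of two independent exponential variables \((\xi,\zeta)\) of mean one. The law of independent exponentials with means \(1/a\) and \(a\) has divergence
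\[
a+1/a-2=a\,\phi(a^2)
\]
from \(P_0\). Conditioning it on \(\zeta\le z\) makes its density bounded. Its means and divergence converge to the unconditioned values as \(z\to\infty\).

Apply Lemma 10 with \(z\) large and then \(M\) large. The means \(\mu,\mu'\) of the selected pair and the divergence \(\iota=\mathbb E\,D_{\rm KL}(p\|\mathrm U_M)\) then satisfy
\[
\frac{\mu}{\mu'}<\frac1\rho,
\qquad
\frac{\alpha\iota}{\mu'}<\alpha\phi(\rho)+\varepsilon.
\tag{4}
\]
Choose \(s>1\) with \(s^4\mu/\mu'<1/\rho\) and \(s^4<1+\varepsilon\). Put
\[
q=s^{1/\alpha},\qquad w_i=s^{i+2},\qquad d_0=0,\qquad d_j=\lceil q^j\rceil\quad(j\ge1).
\]

**Step 2: The knowledge set.** For each *site* \((i,u)\), with level \(i\ge1\) and \(1\le u\le M\), draw an independent pair \((\xi_{iu},\zeta_{iu})\sim P_0\). Define its position and height by
\[
N_{iu}=\lceil w_i\xi_{iu}\rceil,
\qquad
L_{iu}=\lceil\zeta_{iu}/\log s\rceil.
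\]
The position is geometric with parameter at most \(1/w_i\). The height satisfies \(\Pr[L_{iu}>h]=s^{-h}\) for integers \(h\ge0\). Independently, draw uniform passwords \(\pi_j\in\{0,1\}^{j^2}\).

The candidate space has three disjoint types of tuples. The valid ones are:

- **keys** \((i,u,N_{iu})\);
- **clues** \((i,u,N_{iu},j,r,\pi_j(r))\), for \(i\le j<i+L_{iu}\) and \(1\le r\le j^2\);
- **items of shelf \(j\)**, namely \((j,\pi_j,v)\) for \(1\le v\le d_j-d_{j-1}\).

For the rest of the proof, \(D\) is large and \(j\) is defined by \(q^j\le D<q^{j+1}\).

**Step 3: The autonomous lower bound.** Call a site *high* if \(i+L_{iu}>j\). A query *hits* a site if it is a key or clue candidate carrying that site's correct position. Fix an autonomous loop stopped at \(\sigma\).

Suppose the loop hits no high site and submits no shelf candidate with the correct password for a shelf of index at least \(j\). Its archive then has size at most
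\[
d_{j-1}+Mj(1+j^3)<q^j\le D.
\]
So success requires one of these two events.

Fix a site. Condition on the loop's coins and on all domain variables except this site's pair. Until the first hit, every query addressed to the site is rejected. The positions tried therefore follow a fixed list, independent of both \(N_{iu}\) and \(L_{iu}\). The site is high with probability \(\min\{1,s^{i-j}\}\). By Lemma 11, the probability that it is both high and hit is at most \(1/w_j\) times the expected number of queries addressed to it. Summing over sites bounds the probability of hitting a high site by \(\mathbb E\,\sigma/w_j\).

Next, truncate the run just before its first hit on a high site. Fix \(k\ge j\), and condition on everything except \(\pi_k\). Clues about \(\pi_k\) occur only at high sites. Thus the guesses for \(\pi_k\) in the truncated run follow a fixed list until one is correct. Lemma 11, summed over \(k\ge j\), bounds the probability of a correct guess in the truncated run by \(2^{1-j^2}\mathbb E\,\sigma\).

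Combining the two bounds gives, for large \(j\),
\[
W^*(D)\ge\bigl(s^{-j-2}+2^{1-j^2}\bigr)^{-1}\ge s^{j+1}>D^\alpha.
\]

**Step 4: The guided loop.** The loop starts at level \(1\). On arrival at level \(i\), it receives an index \(Y_i\), selected from that level's \(M\) pairs by the rule of Step 1. Messages at other times are blank. It submits \((i,Y_i,1),(i,Y_i,2),\dots\) until it finds the key.

Then, for \(k=i,i+1,\dots\), it submits both possible clues for each bit of \(\pi_k\). If clues are accepted, it learns \(\pi_k\) and submits shelf \(k\). At the first \(k\) with no accepted clue, it moves to level \(k=i+L_{iY_i}\).

Whether level \(i\) is visited depends only on lower levels. The selected pairs at visited levels are therefore independent and identically distributed. Their height \(L\) has finite mean \(\mathbb E L\ge\mu'/\log s\), and \(\Pr[L=1]>0\). The renewal theorem [5] states that a renewal process with aperiodic positive integer increments visits \(i\) with probability tending to the reciprocal of the mean increment. Hence
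\[
r_i:=\Pr[\text{level }i\text{ is visited}]\longrightarrow 1/\mathbb E L.
\]

Shelves \(1,\dots,j+1\) contain at least \(D\) artifacts. Submitting them and testing their clues takes \(d_{j+1}+O(j^3)\) queries, which is \(o(s^j)\) because \(\alpha>1\). Finding the key at a visited level \(i\) takes at most \(w_i\mu+1\) queries in expectation. Therefore
\[
\begin{aligned}
R(D)&\le\mu\sum_{i\le j+1}r_iw_i+o(s^j)\\
&\le(1+o(1))\,\frac{\mu}{\mu'}\,\frac{\log s}{1-1/s}\,s^{j+3}\\
&\le(1+o(1))\,s^4\frac{\mu}{\mu'}\,D^\alpha.
\end{aligned}
\]
The last line uses \(\log s\le s-1\) and \(s^j\le D^\alpha\). Thus \(R(D)\le D^\alpha/\rho\) for large \(D\).

The autonomous loop that always uses \(Y_i=1\) obeys the same calculation with \(\mu=\mu'=1\). Its expected cost, and hence \(W^*(D)\), is at most \((1+\varepsilon)D^\alpha\) for large \(D\).

**Step 5: The information.** Only levels \(i\le j+1\) issue messages by time \(T(D)\). Replacing a message's reference law by \(\mathrm U_M\) can only increase its expected divergence. By convexity, so can conditioning on the underlying exponential variables in addition to \(\mathcal K\). Visiting a level is independent of that level's pairs, so
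\[
I(D)\le\iota\sum_{i\le j+1}r_i
\le(1+o(1))\frac{\iota}{\mu'}\,j\log s
\le(1+o(1))\frac{\alpha\iota}{\mu'}\log D.
\]
The claimed bound follows from (4).

For initial data, take \(D=D_+\) and generate \(Y=(Y_1,\dots,Y_{j+1})\) in order. Use the selection rule at levels that the loop will visit, and an independent uniform index elsewhere. The chain rule against \(\mathrm U_M^{\otimes(j+1)}\) gives \(I(Y;\mathcal K)\le\iota\sum_{i\le j+1}r_i\). The costs up to \(D_+\) are unchanged. ∎

## Appendix D: Verification Cost Proof

*Proof of Theorem 8.*

**(i)** It suffices to treat finitely many budgets. Put \(\Delta_j=p_Y(n_j)-p_0(n_j)\) and \(\eta_j=4(\Delta_j)_+\le4\).

We define autonomous samplers of artificial data. Sampler \(1\) draws \(y\) from the marginal law \(P_Y\). Sampler \(j+1\) obtains \(y\) from sampler \(j\), runs the informed procedure for budget \(n_j\) on \(y\), and audits the output. Let \(F_j\) be the indicator of failure. The sampler returns \(y\) with probability \(e^{-\eta_jF_j}\) and otherwise starts again.

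Each trial is accepted with probability at least \(e^{-4}\). For every fixed environment, the expected costs satisfy \(c_1=0\) and
\[
c_{j+1}\le e^4\bigl(c_j+n_j+\tau(n_j)\bigr).
\]
Since \(3e^4<200\), induction gives \(c_j\le n_j\). Running task \(n_j\) on the output of sampler \(j\) thus has expected cost at most \(2n_j\). Its conditional failure probability \(f_j(\omega)\) therefore satisfies \(\mathbb E f_j(\Omega)\ge1-p_0(n_j)\).

Fix \(\omega\), and let \(a_j(y)=\mathbb E[e^{-\eta_jF_j}\mid y,\omega]\). The output law \(\nu_j\) of sampler \(j\) is proportional to \(P_Y\prod_{i<j}a_i\). Telescoping the normalizing constants, then applying (2) and Jensen's inequality, gives
\[
\begin{aligned}
-\sum_j\log\mathbb E_{\nu_j}a_j
&=-\log\mathbb E_{P_Y}\prod_ja_j\\
&\le D_{\rm KL}(P_{Y\mid\omega}\|P_Y)
+\sum_j\eta_j\Pr[\text{the informed procedure fails task }n_j\mid\omega].
\end{aligned}
\]
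Hoeffding's lemma, \(\log\mathbb E e^{-\eta F}\le-\eta\,\mathbb EF+\eta^2/8\) for \(F\in[0,1]\), bounds the left-hand side below by \(\sum_j(\eta_jf_j(\omega)-\eta_j^2/8)\). Averaging over \(\omega\) yields
\[
I(Y;\Omega)\ge\sum_j\Bigl(\eta_j\Delta_j-\frac{\eta_j^2}{8}\Bigr)=2\sum_j(\Delta_j)_+^2.
\]

**(ii)** Let \(\Omega=Y\) consist of \(b\) independent fair bits. For \(n\in[n_j,n_{j+1})\), the task is to name which of two families of hypotheses is true, as determined by bit \(j\). The only operation that depends on this bit is an experiment that reveals it at cost \(\tau(n_j)\le\tau(n)\).

The informed procedure always succeeds. An autonomous procedure with expected cost at most \(2n\) performs the experiment with probability at most \(2n/\tau(n_j)<1/2\). Without the experiment, it is correct with probability at most \(1/2\). Hence \(p_0(n)\le3/4\). ∎
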